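# Two-Way Linear CoVaR Regressions Cannot Predict Dependence Unless Means Are Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systemic risk is often forecast by regressing the CoVaR linearly on lagged predictors. Exchanging the roles of bank and system gives a second regression, for the Exposure CoVaR. We characterize when both are correct at all probability levels. For losses with a smooth positive density and a finite mean, this requires that the predictors have no effect on the copula, although one regression alone allows such an effect. The moment condition is sharp, because in the bivariate Cauchy family both CoVaRs are exactly linear in the correlation parameter. For analytic families, linearity near a single pair of levels already gives the conclusion. We then study Hoga's (2024) self-normalized break test when the CoVaR equation is misspecified and the predictor is near-stationary. The test keeps its null limit, but persistence now reduces its power.

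## 1 Motivation

Systemic risk measures are meant to separate two reasons for large joint losses. Individual losses may have become more volatile, or they may have become more likely to occur together. The CoVaR of Adrian and Brunnermeier (2016) responds to both. It is commonly modeled as a linear function of lagged predictors, and a significant slope is taken as evidence that systemic risk is predictable.

Hoga (2024) develops break tests for such regressions and applies them twice to the same data. He first regresses on the VIX the CoVaR of the financial system given a bank's distress. He then does the same for the Exposure CoVaR, which is the bank's risk given the system's distress. Both regressions describe a single conditional distribution. This raises a question that seems not to have been asked: *for which distributions are both regressions linear?*

Our first contribution is a complete answer for smooth positive densities. If the losses have a finite mean, linearity in both directions and at all levels forces the copula to be free of the predictors. Every CoVaR slope is then an ordinary quantile regression slope of one of the two losses. Moreover, the ranking of banks by their CoVaR cannot change with the predictors. Exceptions exist, but their tails are at least as heavy as Cauchy tails.

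The easy direction is known. Mainik and Schaanning (2014) write the CoVaR as a marginal quantile at a level determined by the copula. Hence linear quantiles and a constant copula give linear CoVaRs. The constant-correlation GARCH and VAR examples of Dimitriadis and Hoga (2024) and the simulation design of Hoga (2024) are all of this type. We know of no earlier converse. Bernard and Czado (2015) discuss the limitations of linear quantile regressions of one loss on the other, whereas our regressions are on outside predictors. Our question is in the spirit of the compatibility problems of Arnold, Castillo and Sarabia (1999), but we prescribe no parametric family. The proof rests on the classical geometry of doubly ruled surfaces.

A predictor of co-movement therefore typically leaves at least one regression misspecified. Our second contribution is to determine how Hoga's test then behaves, a case his theory does not cover. Misspecified quantile regressions retain the $\sqrt n$ rate under random sampling (Angrist, Chernozhukov and Fernández-Val, 2006). With a near-stationary predictor, however, the specification error is itself persistent. We show that the CoVaR estimator slows down to a rate familiar from spurious regressions (Lin and Tu, 2020). Self-normalization absorbs this change, so the critical values remain valid, but the power gain from persistence is lost.

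Section 2 sets up the two regressions and the test. Section 3 states the results, Section 4 relates them to the VIX application, and Section 5 concludes. Proofs are in Appendices A–C.

## 2 Preliminaries

### 2.1 Defining the Two CoVaRs

Let $Y$ and $Z$ be the losses of a bank and of the system. The predictors take values in an open convex set $\mathcal X\subset\mathbb R^k$. Write $\mathbb P_x$ for the law of $(Y,Z)$ given the predictor value $x$, and put $S_x(y,z)=\mathbb P_x\{Y>y,Z>z\}$. We maintain the following condition throughout. It requires no smoothness in $x$.

**Assumption 1 (Losses).** For every $x\in\mathcal X$, the function $S_x$ and both marginal distribution functions are twice continuously differentiable, and the density $\partial_y\partial_zS_x$ is positive on $\mathbb R^2$.

For $u,v\in(0,1)$, define upper quantiles by $\mathbb P_x\{Y>y_u(x)\}=u$ and $\mathbb P_x\{Z>z_v(x)\}=v$. The (survival) copula is
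$$C_x(u,v)=S_x\big(y_u(x),z_v(x)\big).$$
As in Girardi and Ergün (2013) and Hoga (2024), distress means a quantile exceedance. For $\alpha,\beta\in(0,1)$, set $u=1-\alpha$ and $p=(1-\alpha)(1-\beta)$. The CoVaR and the Exposure CoVaR solve
$$S_x\big(y_u(x),\mathrm{CoVaR}_{\beta|\alpha}(x)\big)=p=S_x\big(\mathrm{ECoVaR}_{\beta|\alpha}(x),z_u(x)\big).$$
Both are thus coordinates of points on the level curve $\Gamma_p(x)=\{(y,z):S_x(y,z)=p\}$.

Assumption 1 implies that $\partial_yS_x<0$, $\partial_zS_x<0$, and that the marginal densities are positive. Hence $\Gamma_p(x)$ is the graph of a $C^2$ bijection from $(-\infty,y_p(x))$ onto $(-\infty,z_p(x))$ with negative derivative. It has the vertical asymptote $y=y_p(x)$ and the horizontal asymptote $z=z_p(x)$.

### 2.2 Linearity in One and in Both Directions

We call $(\mathbb P_x)_{x\in\mathcal X}$ **two-way linear** if $\mathrm{CoVaR}_{\beta|\alpha}(x)$ and $\mathrm{ECoVaR}_{\beta|\alpha}(x)$ are affine in $x$ for all $\alpha,\beta\in(0,1)$.

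Linearity in one direction is compatible with a predictor that affects nothing but the copula.

**Example 1.** For $|x|<1$, put $u=1/(1+e^y)$, $w=1/(1+u^xe^z)$ and $S_x(y,z)=uw$. The density is $u(1-u)w(1-w)[1-x(1-2w)]>0$. Both margins are standard logistic for every $x$, and
$$\mathrm{CoVaR}_{\beta|\alpha}(x)=\log\frac{\beta}{1-\beta}-x\log(1-\alpha).$$

### 2.3 The Self-Normalized Break Test

Let $X_t=(1,x_t')'$ and $\rho_\tau(e)=e\,\psi_\tau(e)$, where $\psi_\tau(e)=\tau-\mathbf 1\{e\le0\}$. Write $\sum_{r,s}$ for the sum over $\lfloor nr\rfloor<t\le\lfloor ns\rfloor$. The subsample estimators are
$$\hat{\boldsymbol\alpha}(r,s)=\arg\min_\theta\sum_{r,s}\rho_\alpha(Y_t-X_{t-1}'\theta),$$
$$\hat{\boldsymbol\beta}(r,s)=\arg\min_\theta\sum_{r,s}\mathbf 1\{Y_t>X_{t-1}'\hat{\boldsymbol\alpha}(r,s)\}\,\rho_\beta(Z_t-X_{t-1}'\theta).$$
Stack them in $\hat\gamma(r,s)$, fix $\iota\in(0,1/2)$, and write $v^{\otimes2}=vv'$. Hoga's statistic, which builds on Shao and Zhang (2010), is
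$$\mathcal U_{n,\gamma}=\sup_{s\in[\iota,1-\iota]}s^2(1-s)^2[\hat\gamma(0,s)-\hat\gamma(s,1)]'\mathcal N^{-1}(s)[\hat\gamma(0,s)-\hat\gamma(s,1)],$$
$$\mathcal N(s)=\int_\iota^sr^2[\hat\gamma(0,r)-\hat\gamma(0,s)]^{\otimes2}dr+\int_s^{1-\iota}(1-r)^2[\hat\gamma(r,1)-\hat\gamma(s,1)]^{\otimes2}dr.$$
He tabulates its null limit $\mathcal U_{2k+2}$ under correct specification. This limit is the same expression with $\hat\gamma(r,s)$ replaced by $[W(s)-W(r)]/(s-r)$, where $W$ is a standard Brownian motion in $\mathbb R^{2k+2}$.

## 3 Main Results

### 3.1 Characterizing Two-Way Linearity

**Theorem 1.** *The family $(\mathbb P_x)$ is two-way linear if and only if all marginal quantiles $y_u(x)$, $z_v(x)$ are affine in $x$ and every $p\in(0,1)$ satisfies at least one of the following conditions.*

*(i) The level curve $\{(u,v):C_x(u,v)=p\}$ does not depend on $x$.*

*(ii) There are positive affine functions $\ell_1,\ell_2$ on $\mathcal X$ such that $\Gamma_p(x)$ is the lower branch of the hyperbola*
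$$\big(y_p(x)-y\big)\big(z_p(x)-z\big)=\ell_1(x)\ell_2(x),$$
*and the ratios $[y_p(x)-y_u(x)]/\ell_1(x)$ and $[z_p(x)-z_u(x)]/\ell_1(x)$ are free of $x$ for every $u\in(p,1)$.*

**Proof:** See Appendix A.

The idea is to look at the surface $\{(x,y,z):S_x(y,z)=p\}$ for scalar $x$. Each regression covers this surface with straight lines. If the two families of lines coincide, we are in case (i). Where they differ, the surface is doubly ruled and must be a quadric or a plane. The asymptotes of $\Gamma_p(x)$ turn the quadric into case (ii). Planar pieces are excluded by an argument that uses all levels together.

A hyperbola approaches its asymptotes slowly, and this forces heavy tails.

**Corollary 1.** *Suppose $(\mathbb P_x)$ is two-way linear and $C_x$ depends on $x$. Then, for every $x$,*
$$\liminf_{t\to\infty}t\,\mathbb P_x\{Y\le-t\}>0\quad\text{and}\quad\liminf_{t\to\infty}t\,\mathbb P_x\{Z\le-t\}>0.$$
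*Consequently, if $Y$ or $Z$ is integrable for at least one $x$, two-way linearity is equivalent to affine marginal quantiles together with a constant copula.*

**Proof:** See Appendix B.

With a constant copula $C$, we have
$$\mathrm{CoVaR}_{\beta|\alpha}(x)=z_v(x),\qquad\text{where }C(1-\alpha,v)=(1-\alpha)(1-\beta).\tag{1}$$
The CoVaR is then the system's own Value-at-Risk at a fixed level. If several banks each form a two-way linear family with the same integrable system loss, they differ in (1) only through $v$. Their CoVaR lines cannot cross in $\mathcal X$, so their ranking is the same in every state.

### 3.2 The Cauchy Exception

The tail bound in Corollary 1 is attained by a familiar distribution.

**Proposition 1.** *Let $(Y,Z)$ be standard bivariate Student $t$ with one degree of freedom and correlation parameter $\varrho\in(-1,1)$. With $u=1-\alpha$ and $p=(1-\alpha)(1-\beta)$,*
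$$\mathrm{CoVaR}_{\beta|\alpha}=\mathrm{ECoVaR}_{\beta|\alpha}=\cot\pi p-(1-\varrho)\frac{\sin\pi u}{2\sin\pi p\,\sin\pi(u-p)}.$$

**Proof:** See Appendix B.

Taking $\varrho$ affine in $x$ gives a two-way linear family with fixed margins and a varying copula. All its moments of order below one are finite. The first moment in Corollary 1 therefore cannot be replaced by any lower one.

**Remark 1 (Full support).** Positivity of the density on the whole plane, which is natural for log-losses, cannot be dropped either. For $x\in(0,1)$, let $\varphi_x(u)=-(1-x)\log u+x\log^2u$. Then $S_x(y,z)=\varphi_x^{-1}(y+z)$ is a survival function on $[0,\infty)^2$ whose copula is Archimedean with generator $\varphi_x$ (McNeil and Nešlehová, 2009). All moments are finite, and both CoVaRs equal the affine function $\varphi_x(p)-\varphi_x(u)$.

### 3.3 Tail Levels and the Original CoVaR

In practice, linearity is asserted only for large $\alpha$ and $\beta$. For analytic families, such as normal laws, finite normal mixtures and Student $t$ laws, this is no weaker than linearity at all levels. Their parameters may depend on $x$ in any way.

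**Corollary 2.** *Suppose that $S_x$ and both marginal distribution functions are real analytic for every $x$, and that $Y$ or $Z$ is integrable for some $x$. If $C_x$ depends on $x$, then at least one of the two CoVaRs fails to be affine for Lebesgue-almost all $(\alpha,\beta)\in(0,1)^2$.*

**Proof:** See Appendix B.

For these families, linearity of both regressions on an arbitrarily small neighborhood of $(0.95,0.95)$ thus forces a constant copula. We make no such claim for finitely many levels, or for the diagonal $\alpha=\beta$ alone.

Adrian and Brunnermeier (2016) condition on $Y=y_{1-\alpha}(x)$ instead of on an exceedance. Denote the resulting $\beta$-quantile of $Z$ by $\mathrm{CoVaR}^=_{\beta|\alpha}(x)$. This version is rigid too.

**Proposition 2.** *Suppose $Z$ is integrable for every $x$. If $\mathrm{CoVaR}^=_{\beta|\alpha}(x)$ and $z_v(x)$ are affine in $x$ at all levels, then $C_x$ is constant.*

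**Proof:** See Appendix B.

Proposition 2 is a short consequence of the known link between additive quantiles and comonotonicity (Cheung, 2010; Imamura and Kato, 2025). Example 1 shows that its analog for the exceedance CoVaR is false, so Theorem 1 needs a different argument.

### 3.4 Size and Power Under Misspecification

We now turn to break testing when the quantile equation is linear but the CoVaR equation is not. Consider a family as in Corollary 2 with affine marginal quantiles and a varying copula. After interchanging $Y$ and $Z$ if necessary, this situation arises at almost all levels.

**Assumption 2 (Near-stationary predictor).** Let $k=1$, $\kappa\in(0,1)$ and $\varrho_n=1-n^{-\kappa}$.

(a) The predictor is $x_t=\Lambda(\eta_t)$, where $\Lambda:\mathbb R\to\mathcal X$ is an increasing bijection,
$$\eta_t=\varrho_n\eta_{t-1}+(1-\varrho_n^2)^{1/2}e_t,$$
$\eta_0$ and $e_t$ are standard normal, and $\mathbb E|x_0|^3<\infty$.

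(b) $(Y_t,Z_t)=\Psi(x_{t-1},\omega_t)$ for a measurable $\Psi$ with $\Psi(x,\omega_t)\sim\mathbb P_x$. The pairs $(e_t,\omega_t)$ are i.i.d., independent of $\eta_0$, and their law does not depend on $n$.

(c) $S_x(y,z)$ is continuous in $x$, and all marginal densities are bounded by a constant $\bar f$.

(d) At the chosen levels, $y_{1-\alpha}(x)=(1,x)\boldsymbol\alpha_0$, but $\mathrm{CoVaR}_{\beta|\alpha}(x)$ is not affine.

Part (b) allows the losses to be correlated with the predictor's innovations. A simple example takes $\Lambda$ to be the identity and $\mathbb P_x$ standard bivariate normal with correlation $\tanh x$.

Put $\epsilon_t=Y_t-X_{t-1}'\boldsymbol\alpha_0$. The pseudo-true coefficient $\boldsymbol\beta_*$ is the minimizer of the strictly convex, coercive function
$$\theta\mapsto\mathbb E\big[\mathbf 1\{\epsilon_t>0\}\{\rho_\beta(Z_t-X_{t-1}'\theta)-\rho_\beta(Z_t)\}\big].$$
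To cover both the null and local alternatives, we compute the estimators with $Z_t$ replaced by
$$Z_t+\lambda_nX_{t-1}'d(t/n),\qquad n^{(1-\kappa)/2}\lambda_n\to\lambda\in[0,\infty),\tag{2}$$
where $d$ is an $\mathbb R^2$-valued step function. Let $\mathcal D=\{(r,s)\in[0,1]^2:s-r\ge\iota\}$.

**Theorem 2.** *Under Assumptions 1–2 and (2), there is a positive definite matrix $\Sigma$, not depending on (2), such that in $(\ell^\infty(\mathcal D))^4$,*
$$(s-r)\begin{pmatrix}n^{1/2}[\hat{\boldsymbol\alpha}(r,s)-\boldsymbol\alpha_0]\\ n^{(1-\kappa)/2}[\hat{\boldsymbol\beta}(r,s)-\boldsymbol\beta_*]\end{pmatrix}\xrightarrow{d}\Sigma^{1/2}[W(s)-W(r)]+\lambda\begin{pmatrix}0\\ \int_r^sd(\tau)\,d\tau\end{pmatrix}.$$

**Corollary 3.** *Under the conditions of Theorem 2, $\mathcal U_{n,\gamma}\xrightarrow{d}\mathcal U_4$ whenever $\lambda=0$. If $d$ has exactly one jump, located in $(\iota,1-\iota)$, then $\lim_{\lambda\to\infty}\liminf_n\mathbb P\{\mathcal U_{n,\gamma}>c\}=1$ for every $c$.*

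**Proof:** See Appendix C for both results.

Thus Hoga's critical values survive misspecification. To compare power, take $\Lambda$ to be the identity and rescale the predictor to have unit innovation variance, which leaves the statistic unchanged. Apart from its stationary start, this is Hoga's near-stationary predictor. The orders of the smallest breaks that the test detects in the CoVaR equation are as follows.

| CoVaR equation | Intercept | Slope |
|---|---|---|
| Linear (Hoga, 2024) | $n^{-1/2}$ | $n^{-(1+\kappa)/2}$ |
| Not linear (Corollary 3) | $n^{-(1-\kappa)/2}$ | $n^{-1/2}$ |

Under misspecification, the statistic retains its null limit against every break of the orders in the first row. Persistence no longer helps with the slope, and it makes intercept breaks harder to detect.

## 4 Implications for the VIX as a Systemic Risk Predictor

Our results suggest two readings of the VIX regressions in Hoga (2024, Section 5).

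If both equations are regarded as models for all levels, and losses have a finite mean, then the positive VIX slopes describe marginal risk only. The implied constancy of the copula is known as the simplifying assumption and can be tested (see Derumigny and Fermanian, 2017, for independent data).

If instead the VIX predicts co-movement, at least one equation should be regarded as an approximation. In the setting of Theorem 2, this does not produce spurious rejections asymptotically. It does make a non-rejection, such as that for the Exposure CoVaR, less informative. The reported sample size of 2515 and autoregressive coefficient of 0.9824 give $n^{1-\kappa}=n(1-\varrho_n)\approx44$. This is the effective sample size over which the specification error averages out. We do not attempt to decide empirically between the two readings.

## 5 Conclusion

A linear CoVaR regression can capture predictable dependence. For smooth positive densities with a finite mean, it loses this ability once the reverse regression is also required to be linear at all levels. The self-normalized break test tolerates the resulting misspecification under the null, at a cost in power.

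Our limit theory is confined to one predictor driven by a Gaussian autoregression, with a correctly specified quantile equation. Removing these restrictions, and recovering the lost power through flexible CoVaR fits, remain open.

# Appendix

## A Proof of Theorem 1

**Sufficiency.** Fix $p<u<1$. Under (i), the corresponding CoVaR is $z_v(x)$ with $v$ free of $x$. Under (ii), it is
$$z_p(x)-\ell_2(x)\frac{\ell_1(x)}{y_p(x)-y_u(x)},$$
where the fraction is constant. Both expressions are affine. The Exposure CoVaR is symmetric.

**Necessity.** Assume two-way linearity. As $\alpha\downarrow0$, the two CoVaRs converge to $z_{1-\beta}(x)$ and $y_{1-\beta}(x)$. The marginal quantiles are therefore pointwise limits of affine functions, and so are affine.

Translate $\mathcal X$ so that it contains $0$, and write $S,y_u,z_v,\Gamma_p$ for the objects at $x=0$. A point $(y,z)\in\mathbb R^2$ determines $u,v,p$ through $y=y_u$, $z=z_v$ and $p=S(y,z)<\min(u,v)$. Define the following gradients with respect to $x$:

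- $a(y)$ and $b(z)$ are those of $y_u(x)$ and $z_v(x)$;
- $B(y,z)$ is that of the CoVaR at $(\alpha,\beta)=(1-u,1-p/u)$;
- $A(y,z)$ is that of the Exposure CoVaR at $(\alpha,\beta)=(1-v,1-p/v)$.

Then, for all $x\in\mathcal X$,
$$S_x\big(y+x'a(y),\,z+x'B(y,z)\big)=S(y,z)=S_x\big(y+x'A(y,z),\,z+x'b(z)\big).\tag{A.1}$$
For fixed $x$, the map $y\mapsto y+x'a(y)$ is a distribution function followed by a quantile function. It is therefore a $C^2$ bijection of $\mathbb R$ with positive derivative, and so is $z\mapsto z+x'b(z)$. Taking $x$ to be small multiples of the unit vectors, and applying the implicit function theorem to (A.1), shows that $a,b,A,B$ are $C^2$.

Put $D(y,z)=B(y,z)-b(z)$. If $D=0$ on $\Gamma_p$, then (A.1) gives condition (i).

For the next two lemmas let $k=1$. The two points in (A.1) lie on one strictly decreasing curve, so $D\ne0$ exactly where $A\ne a$. Let $G$ be the open set $\{D\neq0\}$, and call a connected component of $G\cap\Gamma_p$ an *arc*.

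**Lemma 1.** *Every arc is of one of two types.*

*(S) It is a bounded segment of slope $-\sigma<0$ on which $B+\sigma a$ is constant, and $D$ vanishes at both endpoints.*

*(H) It is all of $\Gamma_p$, and there are constants $c>0$, $\theta_1$, $\theta_2$ such that on $\Gamma_p$,*
$$(y_p-y)(z_p-z)=c,\qquad\frac{a(y_p)-a(y)}{y_p-y}=\frac{b(z_p)-b(z)}{z_p-z}=\theta_1,\qquad\frac{b(z_p)-B(y,z)}{z_p-z}=\theta_2.\tag{A.2}$$

**Proof:** Write $\Gamma_p$ as the graph $z=\phi(y)$, and let the arc lie over the open interval $J^*$. Abbreviate $A(y)=A(y,\phi(y))$ and $B(y)=B(y,\phi(y))$. For $y<y_p$, define lines in $\mathbb R^3$ by
$$L_y=\{(x,\,y+xa(y),\,\phi(y)+xB(y)):x\in\mathbb R\},$$
$$M_y=\{(x,\,y+xA(y),\,\phi(y)+xb(\phi(y))):x\in\mathbb R\}.$$
By (A.1) and the bijections above, each family, restricted to $x\in\mathcal X$, partitions the surface $\mathcal S=\{(x,y,z):S_x(y,z)=p\}$. A point of $\mathcal S$ is determined by its first two coordinates.

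For an open interval $J$, let $\mathcal S_J$ be the part of $\mathcal S$ swept out by $L_y$, $y\in J$. Since $1+xa'(y)>0$, it is the graph of a $C^1$ function $\Phi$ over a connected open subset of $\mathbb R^2$.

*Step 1: A local polynomial.* Every point of $J^*$ has an interval neighborhood $J\subset J^*$ such that, for all $y,\bar y\in J$,
$$x=\frac{y-\bar y}{A(\bar y)-a(y)}$$
is defined and lies in $\mathcal X$. At this $x$, the lines $L_y$ and $M_{\bar y}$ have the same second coordinate, so they meet in $\mathcal S$. By the partition property, different pairs $(y,\bar y)$ give different meeting points.

Choose three lines $L_y$ with $y\in J$, and three points on each. Polynomials of degree at most two in three variables form a space of dimension ten. Some nonzero such polynomial $P$ therefore vanishes at all nine points, and hence on the three lines. Each $M_{\bar y}$, $\bar y\in J$, then contains three zeros of $P$, so $P$ vanishes on it. In the same way, $P$ vanishes on every $L_y$, $y\in J$. (This is the classical construction of the quadric through three lines.)

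If $P$ factors, then $\mathcal S_J$ lies in a union of two planes. The continuous gradient of $\Phi$ then takes at most two values on a dense set, so it is constant. In that case we replace $P$ by the equation of the plane containing $\mathcal S_J$. Thus $P$ may be taken irreducible, of degree one or two.

*Step 2: One polynomial for the whole arc.* Two irreducible polynomials that vanish on the same graph over an open set are proportional. Indeed, both must involve $z$. If they were not proportional, their resultant with respect to $z$ would be a nonzero polynomial vanishing on that open set. As $J^*$ is connected, a single $P$ serves for all of $J^*$.

*Step 3: Degree one.* The plane contains a graph, so its equation is $z+\sigma y=c_0+c_1x$. Thus $\phi$ is affine on $J^*$ with slope $-\sigma<0$, and substituting $L_y$ gives $B+\sigma a=c_1$. The asymptotes of $\Gamma_p$ prevent $J^*$ from extending to $-\infty$ or to $y_p$. Both endpoints of the arc therefore lie in $\Gamma_p\setminus G$. This is type (S).

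*Step 4: Degree two.* The irreducible quadric $\{P=0\}$ has infinitely many points that lie on two of its lines. By the classification of real quadrics, it is a one-sheeted hyperboloid or a hyperbolic paraboloid. On these surfaces, exactly two lines pass through every point, and their directions vary continuously (Hilbert and Cohn-Vossen, 1952, §3).

If $J^*$ had an endpoint $y^*\in(-\infty,y_p)$, the angle between $L_y$ and $M_y$ would therefore stay away from zero as $y\to y^*$ in $J^*$. But $D=0$ at such an endpoint, so $L_{y^*}=M_{y^*}$. Hence the arc is all of $\Gamma_p$.

Now use the affine coordinates $x$, $\tilde y=y_p(x)-y$ and $\tilde z=z_p(x)-z$, and write
$$P=c_1\tilde y^2+c_2\tilde z^2+c_3\tilde y\tilde z+l_1(x)\tilde y+l_2(x)\tilde z-q(x),$$
with $l_1,l_2$ affine and $\deg q\le2$. For each $x\in\mathcal X$, this vanishes on $\Gamma_p(x)$. Along one end of that curve, $\tilde y\to0$ and $\tilde z\to\infty$. Dividing by $\tilde z^2$ gives $c_2=0$, and dividing by $\tilde z$ then gives $l_2(x)=0$. The other end gives $c_1=0$ and $l_1(x)=0$. If $c_3$ were zero, $q$ and hence $P$ would vanish identically. We may thus take $P=\tilde y\tilde z-q(x)$, with $c=q(0)>0$.

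With $z=\phi(y)$, the coordinates $(\tilde y,\tilde z)$ along $L_y$ and $M_y$ are, respectively,
$$\big((y_p-y)(1+\theta_1x),\,(z_p-z)(1+\theta_2x)\big),\qquad\big((y_p-y)(1+\theta_3x),\,(z_p-z)(1+\theta_4x)\big),$$
where
$$\theta_1=\frac{a(y_p)-a(y)}{y_p-y},\quad\theta_2=\frac{b(z_p)-B(y)}{z_p-z},\quad\theta_3=\frac{a(y_p)-A(y)}{y_p-y},\quad\theta_4=\frac{b(z_p)-b(z)}{z_p-z}.$$
Substitution into $P$ yields $(y_p-y)(z_p-z)=c$ and
$$(1+\theta_1x)(1+\theta_2x)=q(x)/c=(1+\theta_3x)(1+\theta_4x).$$
The unordered pairs $\{\theta_1,\theta_2\}$ and $\{\theta_3,\theta_4\}$ therefore agree and do not depend on $y$. By continuity, each $\theta_i$ is constant. Finally, $D\ne0$ means $\theta_4\ne\theta_2$, so $\theta_4=\theta_1$. This is type (H). ∎

**Lemma 2.** *No arc is of type (S).*

**Proof:** Put $\sigma=\partial_yS/\partial_zS$, a positive $C^1$ function on $\mathbb R^2$. The operator $T=\partial_y-\sigma\partial_z$ differentiates along the level curves of $S$, and $R=(TD)/\sigma$ is $C^1$. On an arc of type (S), $\sigma$ is constant and $D=\text{const}-\sigma a(y)-b(z)$. At every point of such an arc, therefore,
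$$T\sigma=0,\qquad R(y,z)=b'(z)-a'(y).\tag{A.3}$$

We claim that $a''(y)=b''(z)=0$ for all $(y,z)\in G$. Suppose that $(y^\circ,z^\circ)\in G$ and $a''(y^\circ)\ne0$. Choose an open interval $J\ni y^\circ$ on which $a''\ne0$, and put $O=J\times\mathbb R$.

No arc of type (H) meets $O$, because $a$ is affine on the projection of such an arc. Hence (A.3) holds on the open set $G\cap O$. By continuity, $\partial_yR=-a''\neq0$ on $\overline G\cap O$. Outside $\overline G$, the function $D$ vanishes on an open set, so $\partial_yR=0$ there. Thus $\overline G\cap O$ is nonempty, open and closed in $O$, and so equals $O$.

It follows that $T\sigma=0$ throughout $O$, which means that all level curves are straight inside $O$. This is impossible for the curve $\Gamma_p$ with $y_p=y^\circ$, whose vertical asymptote lies in $O$.

If $b''(z^\circ)\ne0$, we argue in the same way with a horizontal strip, the identity $\partial_zR=b''$, and the level curve with horizontal asymptote $z=z^\circ$. This proves the claim.

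By the claim, $D=\text{const}-\sigma a(y)-b(z)$ is affine along any arc of type (S). It vanishes at both endpoints and hence on the whole arc, which contradicts the definition of $G$. ∎

**Completion of the proof.** Let $k$ be arbitrary, and suppose (i) fails at $p$. Then $D\ne0$ at some point of $\Gamma_p$. Choose a basis of $\mathbb R^k$ consisting of vectors $e$ with $e'D\ne0$ at this point. Apply Lemmas 1–2 to the family restricted to each line $\mathbb Re\cap\mathcal X$. This gives (A.2) on $\Gamma_p$, now with vectors $\theta_1,\theta_2\in\mathbb R^k$.

Set $\ell_1(x)=1+\theta_1'x$ and $\ell_2(x)=c(1+\theta_2'x)$. For $u>p$, (A.2) gives
$$y_p(x)-y_u(x)=(y_p-y_u)\ell_1(x),\qquad z_p(x)-z_u(x)=(z_p-z_u)\ell_1(x).$$
The points $(y+x'a,z+x'B)$ with $(y,z)\in\Gamma_p$ exhaust $\Gamma_p(x)$. Their distances from the two asymptotes are $(y_p-y)\ell_1(x)$ and $(z_p-z)\ell_2(x)/c$. Hence $\ell_1$ and $\ell_2$ are positive, and the product of the distances is $\ell_1(x)\ell_2(x)$. This is (ii). ∎

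## B Proofs of Corollaries 1–2 and Propositions 1–2

**Proof of Corollary 1:** If $C_x$ varies, then (i) fails for some $p$, so (ii) holds. For $(y,z)\in\Gamma_p(x)$,
$$\mathbb P_x\{Z\le z\}\ge\mathbb P_x\{Y>y\}-S_x(y,z)=\mathbb P_x\{y<Y\le y_p(x)\}.$$
As $z\to-\infty$ along the hyperbola, $y_p(x)-y\sim\ell_1(x)\ell_2(x)/|z|$. The density of $Y$ is continuous and positive at $y_p(x)$, which gives the bound for $Z$. The bound for $Y$ is symmetric. Each bound rules out integrability, and the equivalence follows from Theorem 1. ∎

**Proof of Corollary 2:** By the analytic implicit function theorem, both CoVaRs are real analytic in $(\alpha,\beta)\in(0,1)^2$ for fixed $x$. So is
$$\mathrm{CoVaR}_{\beta|\alpha}(\tau x_0+(1-\tau)x_1)-\tau\,\mathrm{CoVaR}_{\beta|\alpha}(x_0)-(1-\tau)\,\mathrm{CoVaR}_{\beta|\alpha}(x_1)$$
for $x_0,x_1\in\mathcal X$ and $\tau\in(0,1)$. An analytic function on $(0,1)^2$ that vanishes on a set of positive measure vanishes identically. Hence a CoVaR that is affine on a set of levels of positive measure is affine at all levels. If this held in both directions, Corollary 1 would make $C_x$ constant. ∎

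**Proof of Proposition 1:** Write $(Y,Z)=(N_1,N_2)/|N_0|$ with standard normal variables, where $(N_1,N_2)$ is jointly normal with correlation $\varrho$ and independent of $N_0$. The upper quantiles are $y=\cot\pi u$ and $z=\cot\pi v$, and
$$p=S(y,z)=2\,\mathbb P\{N_0>0,\ N_1-yN_0>0,\ N_2-zN_0>0\}.$$
The three variables in this event have correlations $-\cos\pi u$, $-\cos\pi v$ and
$$r=\cos\pi u\cos\pi v+\varrho\sin\pi u\sin\pi v.$$
A centered trivariate normal orthant has probability $\frac18+\frac1{4\pi}\sum_{i<j}\arcsin r_{ij}$. Hence $2\pi p=\pi(u+v)-\arccos r$, and
$$2\sin\pi(u-p)\sin\pi(v-p)=\cos\pi(u-v)-r=(1-\varrho)\sin\pi u\sin\pi v.$$
Since $\cot\pi p-\cot\pi u=\sin\pi(u-p)/(\sin\pi p\sin\pi u)$, this says
$$(\cot\pi p-y)(\cot\pi p-z)=\frac{1-\varrho}{2\sin^2\pi p}.$$
Solving for $z$ gives the CoVaR. The Exposure CoVaR follows by exchangeability. ∎

**Proof of Proposition 2:** Let $U,V$ be independent uniform variables and put $Z_x=\mathrm{CoVaR}^=_{V|U}(x)$. Then $(y_{1-U}(x),Z_x)\sim\mathbb P_x$. Fix $v$ and set $\Delta_x=Z_x-z_v(x)$. Both $\Delta_x$ and
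$$\mathbb E\Delta_x^+=\int_0^v[z_w(x)-z_v(x)]\,dw$$
are affine in $x$. Evaluating at the midpoint of $x_0$ and $x_1$ gives $\mathbb E(\Delta_{x_0}+\Delta_{x_1})^+=\mathbb E\Delta_{x_0}^++\mathbb E\Delta_{x_1}^+$. Thus $\Delta_{x_0}$ and $\Delta_{x_1}$ almost surely have the same sign. Therefore $C_x(u,v)=\mathbb P\{U>1-u,\Delta_x>0\}$ is free of $x$. ∎

## C Proofs of Theorem 2 and Corollary 3

Put $m=n^\kappa$, and let $\mathbb E_t$ denote expectation given $\eta_0$ and $(e_i,\omega_i)_{i\le t}$. The spaces $L^1$, $L^2$ and the $L^2$-norm $\|\cdot\|$ refer to the standard normal law. The orthonormal Hermite polynomials $H_j$ satisfy $H_j'=\sqrt jH_{j-1}$ and $\mathbb E_{t-1}H_j(\eta_t)=\varrho_n^jH_j(\eta_{t-1})$. For $h=\sum_{j\ge1}c_jH_j\in L^2$, define
$$\chi_h=\sum_{j\ge1}c_j\sqrt{2/j}\,H_{j-1}.$$
The map $h\mapsto\chi_h$ is linear and injective, and $\|\chi_h\|\le\sqrt2\|h\|$.

**Lemma 3.** *The following hold uniformly in $0\le r<s\le1$.*

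*(a) If $h_n\to h$ in $L^1$, then $n^{-1}\sum_{r,s}h_n(\eta_{t-1})=(s-r)\mathbb Eh(\eta_0)+o_{\mathbb P}(1)$.*

*(b) If $h\in L^2$ has mean zero, then $(nm)^{-1/2}\sum_{r,s}h(\eta_{t-1})=n^{-1/2}\sum_{r,s}\chi_h(\eta_{t-1})e_t+o_{\mathbb P}(1)$.*

Part (a) is a sequential version, for our Gaussian case, of a law of large numbers in Duffy and Kasparis (2021). The proof uses the martingale approximation of Gordin and Lifšic (1978).

**Proof:** It suffices to take $r=0$. We first show that, for mean-zero $h\in L^2$ and an absolute constant $C$,
$$\mathbb E\max_{i\le n}\Big|\sum_{t\le i}h(\eta_{t-1})\Big|^2\le Cnm\|h\|^2.\tag{C.1}$$
Split the indices into residue classes modulo $M=\lceil m\rceil$. Each class gives at most $N=2n/M$ steps of a stationary Markov chain $(\xi_i)$. Its transition operator $\Pi$ has norm $\varrho_n^M\le e^{-1}$ on mean-zero functions. Thus $v=(I-\Pi)^{-1}h$ satisfies $\|v\|\le2\|h\|$, and
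$$\sum_{i=0}^{j-1}h(\xi_i)=\sum_{i=1}^j[v(\xi_i)-\Pi v(\xi_{i-1})]+v(\xi_0)-v(\xi_j).$$
Use Doob's inequality for the martingale and $\max_jv(\xi_j)^2\le\sum_jv(\xi_j)^2$ for the boundary terms. The maximal partial sum in one class then has $L^2$-norm $O(\sqrt N\|h\|)$. Adding the $M$ classes gives (C.1).

For a fixed bounded function, (a) follows from (C.1) and $m=o(n)$. The general case follows by $L^1$-approximation, because every $\eta_t$ is standard normal.

By (C.1) and Doob's inequality, the suprema of both normalized sums in (b) have $L^2$-norm $O(\|h\|)$, uniformly in $n$. By linearity and density, it therefore suffices to treat $h=H_j$. The martingale differences $\mu_t=H_j(\eta_t)-\varrho_n^jH_j(\eta_{t-1})$ satisfy
$$(1-\varrho_n^j)\sum_{t\le i}H_j(\eta_{t-1})=\sum_{t\le i}\mu_t+H_j(\eta_0)-H_j(\eta_i).$$
Multiply by $\sqrt{m/n}$ and note that $m(1-\varrho_n^j)\to j$. The boundary terms vanish uniformly because $\max_{i\le n}|\eta_i|=O_{\mathbb P}(\sqrt{\log n})$. By Taylor's formula, $\sqrt m\,\mu_t-\sqrt2H_j'(\eta_{t-1})e_t$ is a martingale difference with $L^2$-norm $O(m^{-1/2})$. Doob's inequality now gives (b). ∎

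We also use Theorem 2 of Kato (2009) in the following form. Let the random functions $f_n(w,\tau)$ be convex in $w$ and bounded in $\tau$. Let $Q(\tau)$ be nonrandom and symmetric with eigenvalues in a compact subset of $(0,\infty)$, and let $\sup_\tau|V_n(\tau)|=O_{\mathbb P}(1)$. Suppose that, for each $w$,
$$f_n(w,\tau)=-w'V_n(\tau)+\tfrac12w'Q(\tau)w+o_{\mathbb P}(1)$$
uniformly in $\tau$. Then the minimizers equal $Q(\tau)^{-1}V_n(\tau)+o_{\mathbb P}(1)$ uniformly in $\tau$.

**Proof of Theorem 2:** All remainders below are uniform on $\mathcal D$.

*Step 1: A quadratic expansion.* Knight's (1998) identity is
$$\rho_\tau(e-v)-\rho_\tau(e)=-v\psi_\tau(e)+\mathcal R(e,v),\qquad\mathcal R(e,v)=\int_0^v(\mathbf 1\{e\le a\}-\mathbf 1\{e\le0\})\,da.$$
Here $0\le\mathcal R(e,v)\le|v|\mathbf 1\{|e|\le|v|\}$. Put $I_t=\mathbf 1\{\epsilon_t>0\}$ and $\nu_t=Z_t-X_{t-1}'\boldsymbol\beta_*$.

Let $(J_t,E_t)$ be either $(1,\epsilon_t)$ or $(I_t,\nu_t)$. The conditional subdensity $f(\cdot\mid x_{t-1})$ of $E_t$ on $\{J_t=1\}$ is continuous, positive and at most $\bar f$. The matrix $\mathbb E[f(0\mid x_0)X_0X_0']$ is thus positive definite. We call it $K$ in the first case and $K_*$ in the second.

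If $\delta\to0$, $n\delta\to\infty$ and $w_n\to w$, then
$$\frac1{n\delta^2}\sum_{r,s}J_t\,\mathcal R(E_t,\delta w_n'X_{t-1})=\frac{s-r}2\,w'\,\mathbb E[f(0\mid x_0)X_0X_0']\,w+o_{\mathbb P}(1).\tag{C.2}$$
Indeed, the conditional mean of a summand, divided by $\delta^2$, converges in $L^1$ to $\frac12f(0\mid x_{t-1})(w'X_{t-1})^2$ by dominated convergence. Lemma 3(a) therefore applies to the conditional means. The remaining martingale has variance at most $2\bar f\,\mathbb E|w_n'X_0|^3/(n\delta)\to0$, and Doob's inequality gives (C.2).

*Step 2: The quantile equation.* Knight's identity, (C.2) with $\delta=n^{-1/2}$, and Kato's theorem give
$$(s-r)\sqrt n\,[\hat{\boldsymbol\alpha}(r,s)-\boldsymbol\alpha_0]=K^{-1}n^{-1/2}\sum_{r,s}\psi_\alpha(\epsilon_t)X_{t-1}+o_{\mathbb P}(1).\tag{C.3}$$
The normalized sum is uniformly $O_{\mathbb P}(1)$ by Doob's inequality.

*Step 3: The CoVaR score.* We have $\mathbb E_{t-1}[I_t\psi_\beta(\nu_t)]=g(x_{t-1})$, where
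$$g(x)=S_x\big((1,x)\boldsymbol\alpha_0,(1,x)\boldsymbol\beta_*\big)-(1-\alpha)(1-\beta).$$
Continuity of $S_x(y,z)$ in $x$, together with continuity and monotonicity in $(y,z)$, makes $g$ continuous. It vanishes at $x$ exactly when $\mathrm{CoVaR}_{\beta|\alpha}(x)=(1,x)\boldsymbol\beta_*$. By Assumption 2(d), $g$ is therefore nonzero on some interval.

The function $h(\eta)=g(\Lambda(\eta))(1,\Lambda(\eta))'$ is square integrable, and it has mean zero by the first-order condition for $\boldsymbol\beta_*$. The terms $I_t\psi_\beta(\nu_t)X_{t-1}-h(\eta_{t-1})$ are martingale differences, so their partial sums are uniformly $O_{\mathbb P}(\sqrt n)$. Lemma 3(b), applied componentwise, yields
$$V_n(r,s):=(nm)^{-1/2}\sum_{r,s}I_t\psi_\beta(\nu_t)X_{t-1}=n^{-1/2}\sum_{r,s}\chi_h(\eta_{t-1})e_t+o_{\mathbb P}(1).\tag{C.4}$$

*Step 4: The CoVaR equation.* Set $\delta=\sqrt{m/n}$, $c_t=(\lambda_n/\delta)d(t/n)$ and $\hat I_t=\mathbf 1\{Y_t>X_{t-1}'\hat{\boldsymbol\alpha}(r,s)\}$. Then $[\hat{\boldsymbol\beta}(r,s)-\boldsymbol\beta_*]/\delta$ minimizes the convex function
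$$f_n(w,r,s)=\frac1m\sum_{r,s}\hat I_t\big[\rho_\beta(\nu_t-\delta(w-c_t)'X_{t-1})-\rho_\beta(\nu_t+\delta c_t'X_{t-1})\big].$$
On the event $\sup_{\mathcal D}\sqrt n|\hat{\boldsymbol\alpha}-\boldsymbol\alpha_0|\le L$, replacing $\hat I_t$ by $I_t$ changes $f_n$ by at most
$$\frac{\delta|w|}m\sum_{t\le n}|X_{t-1}|\,\mathbf 1\{|\epsilon_t|\le L|X_{t-1}|/\sqrt n\}.$$
This bound has mean at most $2\bar fL|w|\,\mathbb E|X_0|^2m^{-1/2}\to0$. By (C.3), the event has probability arbitrarily close to one for large $L$ and $n$. The replacement is thus negligible.

Apply Knight's identity to both loss terms, and use (C.2) on each interval where $d$ is constant. Since $n\delta^2=m$, we obtain
$$f_n(w,r,s)=-w'\Big[V_n(r,s)+\lambda K_*\int_r^sd(\tau)\,d\tau\Big]+\frac{s-r}2w'K_*w+o_{\mathbb P}(1).$$
Kato's theorem gives
$$(s-r)\,\delta^{-1}[\hat{\boldsymbol\beta}(r,s)-\boldsymbol\beta_*]=K_*^{-1}V_n(r,s)+\lambda\int_r^sd(\tau)\,d\tau+o_{\mathbb P}(1).\tag{C.5}$$

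*Step 5: Joint convergence.* The vectors
$$\zeta_t=\big(\psi_\alpha(\epsilon_t)X_{t-1}',\ \chi_h(\eta_{t-1})'e_t\big)'$$
are square-integrable martingale differences whose law depends on neither $t$ nor $n$. The Lindeberg condition therefore holds. Their conditional covariance is a fixed integrable function of $\eta_{t-1}$. By Lemma 3(a), $n^{-1}\sum_{0,s}\mathbb E_{t-1}\zeta_t\zeta_t'\to s\Omega$ in probability, where $\Omega=\mathbb E\zeta_1\zeta_1'$. These are the two conditions of the martingale functional central limit theorem (Jacod and Shiryaev, 1987, Theorem VIII.3.33). Hence $n^{-1/2}\sum_{0,s}\zeta_t$ converges weakly to a Brownian motion with covariance $\Omega$.

It remains to show that $\Omega$ is nonsingular. Suppose that almost surely
$$v_1'X_0\,\psi_\alpha(\epsilon_1)+v_2'\chi_h(\eta_0)\,e_1=0.$$
Given $\eta_0$, the variable $\psi_\alpha(\epsilon_1)$ takes two nonzero values, while $e_1$ is normal. Both coefficients must therefore vanish almost surely. The first gives $v_1=0$. By injectivity of $h\mapsto\chi_h$, the second gives $g(x_0)\,v_2'X_0=0$ almost surely. Since $g\ne0$ on an interval, $v_2=0$.

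Combining (C.3)–(C.5) proves the theorem with $\Sigma=\overline K^{-1}\Omega\overline K^{-1}$, where $\overline K=\operatorname{diag}(K,K_*)$. ∎

**Proof of Corollary 3:** The statistic is unchanged when $\hat\gamma$ is shifted by a constant and multiplied by an invertible matrix. Both convergence rates and $\Sigma^{1/2}$ can thus be removed.

Almost surely, the limiting normalizer is positive definite for all $s\in[\iota,1-\iota]$ simultaneously. Otherwise some nonzero linear combination of the coordinates of $W$ would be Lipschitz on $[\iota,1/2]$ or on $[1/2,1-\iota]$. This is impossible, because $W$ has a nonsingular quadratic variation matrix on both intervals. The continuous mapping theorem therefore applies, and for $\lambda=0$ the limit is $\mathcal U_4$.

If $d$ jumps only at $s^*$, the drift cancels from the limiting normalizer at $s=s^*$. The limiting contrast at $s^*$ contains a nonzero vector proportional to $\lambda$. Hence the limit of the statistic diverges almost surely as $\lambda\to\infty$. ∎
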